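# ALIGNING MATRICES IS NOT ALIGNING EIGENVALUES: THE LIMITS OF BARYCENTRIC CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moving $K$ density matrices a fraction $s\in(0,1)$ of the way to their barycenter reduces their spectral disagreement $\chi$, also known as Holevo information. The estimate $\chi(s)\le(1-s)\chi(0)$ motivates the federated regularizer FedVNA, and we ask how far it can be improved. For arbitrary client weights, we find the optimal dimension-free constants in $\eta_-\chi(0)\le\chi(s)\le\eta_+\chi(0)$. For equal weights, we find the largest $\chi(s)$ at every value of $\chi(0)$. Commuting matrices attain it, so the sharp Potts-channel inequality of Gu and Polyanskiy survives quantum side information. The smallest $\chi(s)$ behaves differently. Still for equal weights, we give an explicit lower bound and prove that it is attained exactly when $Ke^{-\chi(0)}I$ is a sum of $K$ orthogonal projections in some finite dimension. A quantitative version relates feature dimension to Diophantine approximation. If $K\ge5$ is not a square and $\chi(0)=\frac12\log K$, the bound is the exact infimum, and the best $m\times m$ matrices miss it by $\Theta(m^{-4})$.

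## 1 INTRODUCTION

The speed at which clients come to agree depends on their eigenvectors. Suppose the features of three equally weighted clients lie on three lines in the plane, $60^\circ$ apart. Their spectral disagreement is $\log2$. Moving each client halfway to the barycenter leaves $0.131$, while convexity promises only $0.347$. We show that three clients with a common eigenbasis and the same initial disagreement cannot do as well, in any dimension.

The question comes from Anonymous (2026), whose Proposition 6 proves $\chi(s)\le(1-s)\chi(0)$ and supplies the principle behind FedVNA. That estimate does not depend on the number of clients, their weights, the feature dimension, or whether the matrices commute. All four turn out to matter.

Our results come in three parts.

- *Ceiling.* Noncommuting matrices do not worsen the slowest contraction. This yields the optimal replacement for $1-s$ at all weights, and the optimal nonlinear bound at equal weights.
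- *Floor.* At equal weights, $\chi(s)$ is at least an explicit convex function of $\chi(0)$. Projections that sum to a multiple of the identity attain this floor.
- *Dimension.* Any equally weighted ensemble near the floor can be rounded to such projections without increasing the dimension. This identifies every value of $\chi(0)$ at which the floor is exact and gives the rate $m^{-4}$.

**Scope.** The results concern the exact interpolation path, not minibatch training. Sections 4 and 5 assume equal weights. Where the floor is not the infimum, we find the infimum for $\chi(0)\le\log\frac K{K-1}$ and otherwise only bound it from both sides.

## 2 DISAGREEMENT AS A SCALAR INTEGRAL

An *ensemble* consists of $K\ge2$ real or complex density matrices $\rho_k$ of a common finite size, with weights $v_k>0$ summing to one. Fix $0<s<1$ and write $t=1-s$. Set
$$\sigma=\sum_kv_k\rho_k,\qquad \rho_k(s)=t\rho_k+s\sigma,\qquad \chi(s)=\sum_kv_kD(\rho_k(s)\|\sigma),\tag{1}$$
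where $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. The initial disagreement $\chi(0)$ is given by the same formula. We restrict to the support of $\sigma$, so that $\sigma\succ0$.

For Hermitian $X$, let $X_\pm\succeq0$ be its positive and negative parts, and let $\{X>a\}$ be its spectral projection for $(a,\infty)$. All projections are orthogonal. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. Put
$$f(x)=f_0(x)=x\log x-x+1,\qquad f_s(x)=f(s+tx).$$

**Lemma 1 (Likelihood-ratio measures).** *There are probability measures $\mu_k$ on $[0,1/v_k]$, with means $\operatorname{Tr}\rho_k$, such that*
$$\operatorname{Tr}(\rho_k-\gamma\sigma)_\pm=\int(x-\gamma)_\pm\,d\mu_k\quad(\gamma\in\mathbb R),\qquad \chi(s)=\sum_kv_k\int f_s\,d\mu_k.\tag{2}$$
*The last identity also holds at $s=0$.*

This restates the integral formula of Frenkel (2023), and the measures appear in Liu et al. (2025).

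**What the measures omit.** For commuting matrices, the $\mu_k$ are the laws of likelihood ratios on a common sample space, and these ratios have weighted average one at every point. Classical sharp inequalities rely on that coupling. In general it does not exist. In the opening example each $\mu_k$ is uniform on $\{0,2\}$, and three such numbers never sum to $3$.

## 3 CEILING: COMMUTING MATRICES CONTRACT MOST SLOWLY

One consequence of the coupling does survive: an excess at one client must be balanced by deficits at the others. Write $c_k=v_k/(1-v_k)$.

**Lemma 2 (One client against the rest).** *Let $w:(0,\infty)\to[0,\infty]$ be such that $uw(u)$ is nondecreasing, and let $\psi(y)=\int_0^\infty(y-u)_+w(u)\,du$. Then*
$$\sum_k(1-v_k)\int\psi\big(c_k(x-1)\big)\,d\mu_k\le\sum_kv_k\int\psi(1-x)\,d\mu_k.\tag{3}$$
*The same holds with $x-1$ and $1-x$ interchanged.*

The scalar configurations in which all clients but one agree have disagreement
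$$B_s^k(y)=v_kf_s(1+y/c_k)+(1-v_k)f_s(1-y),\qquad -c_k\le y\le1.$$

**Theorem 3 (Slowest contraction).** *For every ensemble and every $\lambda>0$,*
$$\chi(s)-\lambda\chi(0)\le C_\lambda:=\max_k\max_{0\le y\le1}\big[B_s^k(y)-\lambda B_0^k(y)\big].\tag{4}$$
*For equal weights, the maximum of $\chi(s)$ at a given $\chi(0)\in[0,\log K]$, over all dimensions, is the upper concave envelope of the curve $\{(B_0^1(y),B_s^1(y)):0\le y\le1\}$. Diagonal matrices of size $2K$ attain it.*

**Theorem 4 (Optimal linear constants).** *Every ensemble satisfies $\eta_-\chi(0)\le\chi(s)\le\eta_+\chi(0)$, where*
$$\eta_-=\min_k\inf_{-c_k\le y<0}\frac{B_s^k(y)}{B_0^k(y)},\qquad \eta_+=\max_k\sup_{0<y\le1}\frac{B_s^k(y)}{B_0^k(y)}.\tag{5}$$
*For every weight vector, both constants are approached by diagonal $2\times2$ matrices.*

**Proof roadmap.** When $\sigma$ is scalar, inequality (3) follows because a sum of subspaces has dimension at most the sum of their dimensions. That union bound fails when dimension is replaced by $\sigma$-weight. We therefore whiten by $\sigma+rI$, apply the unweighted bound, and integrate over $r$. Both theorems then follow from suitable choices of $\psi$.

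**Special cases.** On $(0,1/v_{\min}]$ we have $f_s''/f''\le t^2/(t+sv_{\min})$, so $\eta_+<1-s$ for every fixed weight vector. For two equal weights, $B_s^1(y)=\sum_{n\ge1}(ty)^{2n}/(2n(2n-1))$, which gives $\eta_+=(1-s)^2$. For $K$ equal weights, the choice $y=1$ shows that $\eta_+\to1-s$ as $K\to\infty$. The factor $1-s$ can thus be improved for each $K$, but not uniformly in $K$.

**Interpretation.** Draw a client label from $v$ and resample it with probability $s$. Then $\chi(0)$ and $\chi(s)$ are the information that a quantum system holds about the old and new labels. The proof of (4) needs only $\rho_k\succeq0$ and $\operatorname{Tr}\sigma=1$, not equal traces. Hence the complete (matrix-valued) entropy contraction coefficient of resampling equals the scalar one, for every $v$ and $s$. The complete and scalar modified log-Sobolev constants of the resampling semigroup therefore agree as well.

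## 4 FLOOR: A LOWER BOUND AND ITS WITNESSES

From now on $v_k=1/K$. Define
$$G(u)=f(s)+e^{-u}\big[f_s(e^u)-f(s)\big]=f(s)+t\int_0^1\log(s+tze^u)\,dz.\tag{6}$$
The measure $\pi(dx)=K^{-1}\sum_kx\,\mu_k(dx)$ is a probability measure on $(0,K]$, and Lemma 1 becomes
$$\chi(0)=\int\log x\,d\pi,\qquad\chi(s)=\int G(\log x)\,d\pi.\tag{7}$$

Let $\Sigma_{K,m}$ be the set of $\beta>0$ such that $\beta I_n$ is a sum of $K$ projections on $\mathbb C^n$ for some $1\le n\le m$. Such families are called tight fusion frames. The set $\Sigma_{K,m}$ contains $1,\dots,K$. Taking traces shows that it consists of fractions in $[1,K]$ with denominator at most $m$.

**Proposition 5 (Floor).** *Every equally weighted ensemble satisfies*
$$\chi(s)\ge G(\chi(0)).\tag{8}$$
*For each $\beta\in\Sigma_{K,m}$, equality holds at $\chi(0)=\log(K/\beta)$ for an ensemble with $K$ diagonal blocks of size at most $m$. For $0\le\chi(0)\le u_0:=\log\frac K{K-1}$, the exact minimum of $\chi(s)$ is $\chi(0)G(u_0)/u_0$.*

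The opening example has $K=3$ and $\beta=3/2$. Inequality (8) is Jensen's inequality applied to (7). The harder question is how close other ensembles can come to it.

## 5 DIMENSION: THE ARITHMETIC OF FAST CONTRACTION

Let $\mathcal E_m$ be the equally weighted ensembles that are simultaneously block diagonal, with any number of blocks of size at most $m$. This class contains all $m\times m$ ensembles, and $\mathcal E_1$ is the commuting class. For $\alpha\in[1,K]$, put $\delta_m(\alpha)=\operatorname{dist}(\alpha,\Sigma_{K,m})$.

**Lemma 6 (Rigidity).** *For every ensemble in $\mathcal E_m$ and every $\alpha\in[1,K]$,*
$$\delta_m(\alpha)^2\le324\,\alpha^3\int(\alpha x/K-1)^2\,d\pi.\tag{9}$$

No bound on the condition number of $\sigma$ is assumed, and the constant does not depend on $m$.

We measure the shortfall from (8) in two ways. With $u_\alpha=\log(K/\alpha)$, let
$$\Delta_\alpha=\chi(s)-G(u_\alpha)-G'(u_\alpha)\big(\chi(0)-u_\alpha\big)$$
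be the height of an ensemble above the tangent to the floor. Let $e_m(\alpha)$ be the infimum of $\chi(s)-G(u_\alpha)$ over ensembles in $\mathcal E_m$ with $\chi(0)=u_\alpha$.

**Theorem 7 (Cost of bounded dimension).** *Let $K\ge2$, $m\ge1$, $\alpha\in[1,K]$, and $\kappa=st^2/(1296K^6)$. Then*
$$\kappa\,\delta_m(\alpha)^2\le\inf_{\mathcal E_m}\Delta_\alpha\le\frac t8\,\delta_m(\alpha)^2.\tag{10}$$
*If $\beta_-\le\alpha\le\beta_+$ are the nearest points of $\Sigma_{K,m}$ on each side, then*
$$\kappa\,\delta_m(\alpha)^2\le e_m(\alpha)\le\frac t8(\alpha-\beta_-)(\beta_+-\alpha).\tag{11}$$

**Proof roadmap.** A small $\Delta_\alpha$ concentrates $\pi$ near $K/\alpha$. Likelihood-ratio tests then give projections that nearly commute with $\sigma$ and nearly sum to $\alpha I$. Compressing them to the level sets of $\sigma$ removes the weight $\sigma$. A variational argument turns the resulting approximate frames into exact ones.

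Write $\Sigma_K=\bigcup_m\Sigma_{K,m}$.

**Corollary 8 (Where the floor is exact).** *Take equal weights and fix $\chi(0)=\log(K/\alpha)$. The floor (8) is*

1. *attained by commuting matrices if and only if $\alpha$ is an integer;*
2. *attained in some finite dimension if and only if $\alpha\in\Sigma_K$;*
3. *the infimum over all dimensions if and only if $\alpha$ lies in the closure of $\Sigma_K$.*

Kruglyak et al. (2002; 2003) determined these sets:
$$\Sigma_2=\{1,2\},\qquad\Sigma_3=\{1,\tfrac32,2,3\},\qquad\Sigma_4=\{2,4\}\cup\{2\pm2/n:n\ge2\}.$$
For $K\ge5$, put $a_K=(K-\sqrt{K^2-4K})/2$. Then $\Sigma_K$ contains every rational in $[a_K,K-a_K]$, and its other points accumulate only at the two endpoints.

So for $K\ge5$ the floor is the exact infimum throughout $\log a_K\le\chi(0)\le\log K-\log a_K$. For ten clients this covers $[0.12,2.18]$, out of a full range of about $[0,2.30]$.

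**Corollary 9 (A fourth-power law).** *Let $K\ge5$, and let $\alpha\in[2,K-2]$ be badly approximable: for some $c>0$, $|\alpha-p/q|\ge c/q^2$ for all fractions $p/q$. Among equally weighted $m\times m$ ensembles, real or complex, with $\chi(0)=\log(K/\alpha)$,*
$$\min\chi(s)=G(\chi(0))+\Theta(m^{-4})\qquad(m\to\infty),\tag{12}$$
*with constants depending only on $K$, $s$, and $c$.*

Quadratic irrationals are badly approximable. At half the maximal disagreement, $\alpha=\sqrt K$. Commuting matrices then reach the floor when $K$ is a square, and (12) holds for every other $K\ge5$. In particular, for non-square $K\ge5$ the set of achievable pairs $(\chi(0),\chi(s))$ is not closed.

## 6 RELATED WORK

**Sharp contraction.** For commuting matrices and equal weights, the envelope in Theorem 3 is the ferromagnetic case of the Potts-channel inequality of Gu & Polyanskiy (2023). Our contribution is its validity for noncommuting matrices, through Lemma 2. Gao & Rouzé (2022) prove complete entropy contraction in much greater generality, with index-dependent constants. Hirche & Reeb (2018) study binary information combining with quantum side information, and Belzig et al. (2024) study reverse data processing. The scalar representation is due to Frenkel (2023), Hirche & Tomamichel (2024), and Liu et al. (2025). The last paper also contains resolvent identities related to (14).

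**Dimension of quantum auxiliaries.** Minimizing $\chi(s)$ at fixed $\chi(0)$ is a privacy-funnel problem with a quantum auxiliary (compare Datta et al., 2018). Beigi & Gohari (2014) separated quantum from classical auxiliaries and asked for dimension bounds. Recent work shows that such bounds fail for squashed entanglement (Ahmed & Smith, 2026), the quantum information bottleneck (Wolff et al., 2026), and information curves on three letters (arXiv:2612.44483). The need for unbounded dimension is therefore not new. For the symmetric channel, we add the exact optimum on an interval, a criterion for attainment, and matching bounds on the finite-dimensional error. We know of no earlier results of this kind for that problem.

**Sums of projections.** Dykema et al. (2019) used the sets $\Sigma_K$ to show that quantum correlation sets are not closed, and Mančinska et al. (2021) used them for robust self-testing. We borrow three further ideas. Compression to level sets comes from Connes (1976); see also Vidick (2022). Step 4 of Appendix A.6 is a frame-potential argument, as in Casazza & Fickus (2009). The construction in Appendix A.8 is the spectral tetris of Casazza et al. (2011).

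## 7 DISCUSSION AND CONCLUSION

The best guarantee for barycentric alignment is the one already visible for diagonal matrices. At equal weights, the most that alignment can achieve depends on noncommutativity and on the arithmetic of $Ke^{-\chi(0)}$.

Two questions remain. We do not know whether the exact lower boundary is the chord of $G$ across every gap of $\overline{\Sigma_K}$. Proposition 5 proves this for the gap $(K-1,K)$. We also have not determined the nonlinear boundaries for unequal weights.

## REFERENCES

R. G. Ahmed and G. Smith. No cardinality bound for squashed entanglement. arXiv:2609.14031, 2026.

Anonymous. Averaging models is not averaging spectra: Steering federated representations. Submission to ICLR 2027, 2026.

arXiv:2612.44483. A strict dimension hierarchy for quantum information curves on three letters. Preprint.

S. Beigi and A. Gohari. On dimension bounds for auxiliary quantum systems. *IEEE Trans. Inf. Theory*, 60, 2014.

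P. Belzig, L. Gao, G. Smith, and P. Wu. Reverse-type data processing inequality. arXiv:2411.19890, 2024.

P. G. Casazza and M. Fickus. Minimizing fusion frame potential. *Acta Appl. Math.*, 107, 2009.

P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou. Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.*, 30, 2011.

A. Connes. Classification of injective factors. *Ann. of Math.*, 104, 1976.

N. Datta, C. Hirche, and A. Winter. Convexity and operational interpretation of the quantum information bottleneck function. arXiv:1810.03644, 2018.

K. Dykema, V. I. Paulsen, and J. Prakash. Non-closure of the set of quantum correlations via graphs. *Commun. Math. Phys.*, 365, 2019.

P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7, 2023.

L. Gao and C. Rouzé. Complete entropic inequalities for quantum Markov chains. *Arch. Ration. Mech. Anal.*, 245, 2022.

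Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. *Commun. Math. Phys.*, 404, 2023.

C. Hirche and D. Reeb. Bounds on information combining with quantum side information. *IEEE Trans. Inf. Theory*, 64, 2018.

C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Commun. Math. Phys.*, 405, 2024.

S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko. On sums of projections. *Funct. Anal. Appl.*, 36, 2002.

S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko. Decomposition of a scalar matrix into a sum of orthogonal projections. *Linear Algebra Appl.*, 370, 2003.

P.-C. Liu, C. Hirche, and H.-C. Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065, 2025.

L. Mančinska, J. Prakash, and C. Schafhauser. Constant-sized robust self-tests for states and measurements of unbounded dimension. arXiv:2103.01729, 2021.

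T. Vidick. Almost synchronous quantum correlations. *J. Math. Phys.*, 63, 2022.

L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche, and A. Winter. Incompressible quantum information. arXiv:2611.28361, 2026.

## A PROOFS

We use two elementary facts throughout. First, $\operatorname{Tr}X_+=\max_P\operatorname{Tr}PX$ over projections $P$. Second, the direct sum $p\rho_k'\oplus(1-p)\rho_k''$ of two ensembles with the same weights has disagreement $p\chi'+(1-p)\chi''$ along the whole path.

### A.1 Proof of Lemma 1

The function $E(\gamma)=\operatorname{Tr}(\rho_k-\gamma\sigma)_+$ is convex. It equals $\operatorname{Tr}\rho_k-\gamma$ for $\gamma\le0$, and it vanishes for $\gamma\ge1/v_k$ because $v_k\rho_k\preceq\sigma$. Its distributional second derivative $\mu_k$ is therefore a probability measure on $[0,1/v_k]$ with mean $\operatorname{Tr}\rho_k$, and $E(\gamma)=\int(x-\gamma)_+d\mu_k$. Subtracting $\operatorname{Tr}\rho_k-\gamma$ gives the identity for negative parts.

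Frenkel's formula states that, for $\rho\succeq0$ and $\sigma\succ0$,
$$D(\rho\|\sigma)-\operatorname{Tr}(\rho-\sigma)=\int_0^1\operatorname{Tr}(\rho-\gamma\sigma)_-\frac{d\gamma}\gamma+\int_1^\infty\operatorname{Tr}(\rho-\gamma\sigma)_+\frac{d\gamma}\gamma.$$
Since $f(1)=f'(1)=0$ and $f''(\gamma)=1/\gamma$, Taylor's formula identifies the right side, for $\rho=\rho_k$, with $\int f\,d\mu_k$.

Next, $\rho_k(s)-\gamma\sigma=t(\rho_k-\frac{\gamma-s}t\sigma)$. So the measure of $\rho_k(s)$ is the image of $\mu_k$ under $x\mapsto s+tx$. Summing with weights $v_k$ cancels the trace corrections and gives (2). ∎

### A.2 Proof of Lemma 2

**Step 1: an unweighted inequality.** Let $Y_k$ be Hermitian with $\sum_kv_kY_k=0$, and let $a>0$. Put $P_k=\{c_kY_k>a\}$, and let $P$ project onto the sum of their ranges. Each $P-P_k$ is a projection, and $\operatorname{Tr}P\le\sum_k\operatorname{Tr}P_k$. Hence
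$$\begin{aligned}\sum_kv_k\operatorname{Tr}(-Y_k-aI)_+&\ge\sum_kv_k\operatorname{Tr}(P-P_k)(-Y_k-aI)\\&=\sum_kv_k\operatorname{Tr}P_k(Y_k+aI)-a\operatorname{Tr}P\\&\ge\sum_k\operatorname{Tr}P_k\big(v_kY_k-(1-v_k)aI\big)\\&=\sum_k(1-v_k)\operatorname{Tr}(c_kY_k-aI)_+.\end{aligned}\tag{13}$$

**Step 2: integration over the ridge.** Let $R_r=(\sigma+rI)^{-1/2}$, and let $n_+$ count positive eigenvalues. For Hermitian $X$, Sylvester's law of inertia gives $n_+(R_rXR_r-uI)=n_+(X-u\sigma-urI)$. By Tonelli's theorem,
$$\int_0^\infty\operatorname{Tr}(R_rXR_r-aI)_+\,dr=\int_a^\infty\!\!\int_0^\infty n_+(X-u\sigma-urI)\,dr\,du=\int_a^\infty\operatorname{Tr}(X-u\sigma)_+\frac{du}u.\tag{14}$$
Apply (13) to $Y_k=R_r(\rho_k-\sigma)R_r$ and integrate over $r$. By (14) and (2), the result is (3) for $w(u)=\mathbf 1_{u>a}/u$. Monotone convergence covers $a=0$.

**Step 3: general $w$.** Write $uw(u)=\int_0^\infty\mathbf 1_{uw(u)>z}\,dz$. Each nonempty level set is a half-line, so integrating Step 2 over $z$ proves (3). Replacing $Y_k$ by $-Y_k$ proves the interchanged version. ∎

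### A.3 Proof of Theorem 3

Let $\phi=\lambda f-f_s$. Then $\phi(1)=\phi'(1)=0$, and
$$x\phi''(x)=\lambda-\frac{t^2x}{s+tx}\tag{15}$$
is strictly decreasing. So $\phi$ is convex up to some $x_*\in(0,\infty]$ and concave afterwards. The choice $y=0$ shows that $C_\lambda\ge0$.

**Step 1: a tangent.** For $0<z\le\min\{1,x_*\}$, let $\ell_z$ be the tangent to $\phi$ at $z$. As $z\to0$ we have $\phi'(z)\to-\infty$, and hence $\ell_z(1)\to-\infty$. At $z=\min\{1,x_*\}$ we have $\ell_z(1)\ge\phi(1)=0$, trivially if $z=1$ and by concavity otherwise. By continuity we can fix $z$ with $\ell_z(1)=-C_\lambda$. Set $g=\phi-\ell_z$.

**Step 2: the test function.** Let $w=0$ on $(0,1-z]$, let $w(u)=\phi''(1-u)$ on $(1-z,1)$, and let $w=\infty$ on $[1,\infty)$. On the middle interval,
$$uw(u)=\frac u{1-u}\cdot(1-u)\phi''(1-u).$$
By (15) and $z\le x_*$, both factors are nonnegative and increasing. So Lemma 2 applies. Here $\psi(y)=0$ for $y\le1-z$, and $\psi(y)=g(1-y)$ for $1-z\le y\le1$. No argument larger than $1$ occurs in (3).

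**Step 3: a pointwise bound.** We claim that, for $0\le x\le1/v_k$,
$$v_kg(x)\ge v_k\psi(1-x)-(1-v_k)\psi\big(c_k(x-1)\big).\tag{16}$$
Put $x_k=1+(1-z)/c_k\le1/v_k$. There are three ranges.

- For $x\le z$, the two sides are equal.
- For $x\ge x_k$, put $y=c_k(x-1)\in[1-z,1]$. Since $v_kx+(1-v_k)(1-y)=1$,
$$v_kg(x)+(1-v_k)g(1-y)=\lambda B_0^k(y)-B_s^k(y)+C_\lambda\ge0,$$
which is (16). At $x=x_k$ this gives $g(x_k)\ge0$, because $g(z)=0$.
- For $z\le x\le x_k$, the right side of (16) vanishes. Convexity gives $g\ge0$ up to $x_*$. If $x_*<x_k$, then $g$ is concave on $[x_*,x_k]$ and nonnegative at both ends, hence nonnegative throughout.

Integrate (16) against $\mu_k$ and sum over $k$. Lemma 2 gives $\sum_kv_k\int g\,d\mu_k\ge0$. The probability measure $\sum_kv_k\mu_k$ has mean $\operatorname{Tr}\sigma=1$, so this reads $\lambda\chi(0)-\chi(s)+C_\lambda\ge0$. That proves (4).

**Step 4: equal weights.** Both coordinates of the curve increase continuously with $y$. Its upper concave envelope is therefore continuous and nondecreasing, and equals $u\mapsto\inf_{\lambda>0}(\lambda u+C_\lambda)$. By (4), it bounds $\chi(s)$.

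The $K\times K$ matrices $\rho_k=y\,\mathbf e_k\mathbf e_k^\top+(1-y)I/K$ realize the point of the curve with parameter $y$. Every point of the envelope is a convex combination of two such points, so a direct sum realizes it. ∎

### A.4 Proof of Theorem 4

Letting $y\to0$ in (5) shows that $\eta_-\le t^2\le\eta_+$. For $\lambda=\eta_+$ we have $C_\lambda=0$, which gives the upper bound.

For the lower bound, take $\phi=\eta_-f-f_s$ and $w(u)=-\phi''(1+u)$. By (15) and $\eta_-\le t^2$,
$$uw(u)=\frac u{1+u}\cdot\big[-(1+u)\phi''(1+u)\big]$$
is nonnegative and increasing. Now $\psi(y)=-\phi(1+y)$ for $y\ge0$. The interchanged form of Lemma 2 gives
$$\begin{aligned}\chi(s)-\eta_-\chi(0)&=\sum_kv_k\int\psi(x-1)\,d\mu_k-\sum_kv_k\int_{x<1}\phi\,d\mu_k\\&\ge-\sum_k\int_{x<1}\big[(1-v_k)\phi(1+c_k(1-x))+v_k\phi(x)\big]\,d\mu_k\\&=\sum_k\int_{x<1}(B_s^k-\eta_-B_0^k)\big(c_k(x-1)\big)\,d\mu_k\ge0.\end{aligned}$$

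For sharpness, fix $k$ and a nonzero $y\in[-c_k,1]$. Put $\xi_k=1+y/c_k$, and $\xi_j=1-y$ for $j\ne k$. The matrices $\rho_j=\operatorname{diag}(\epsilon\xi_j,1-\epsilon\xi_j)$ have $\chi(s)=\epsilon B_s^k(y)+O(\epsilon^2)$, and likewise at $s=0$. Let $\epsilon\to0$. ∎

### A.5 Proof of Proposition 5

**Step 1: convexity.** Differentiating (6) gives
$$G''(u)=\int_0^1\frac{st^2ze^u}{(s+tze^u)^2}\,dz.$$
For $u\le\log K$ the denominator lies between $4stze^u$ and $K^2$, so
$$\frac{st^2}{2K^2}e^u\le G''(u)\le\frac t4.\tag{17}$$
Jensen's inequality in (7) proves (8).

**Step 2: witnesses.** Suppose $\sum_kP_k=\beta I_n$. With indices modulo $K$, set
$$\rho_k=\frac1{\beta n}\bigoplus_{j=1}^KP_{k+j}.\tag{18}$$
Each $\rho_k$ has trace one, and $\sigma=I/(Kn)$. Each $\mu_k$ is supported on $\{0,K/\beta\}$, so $\pi$ is the point mass at $K/\beta$. By (7), $\chi(0)=\log(K/\beta)$ and equality holds in (8).

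**Step 3: small disagreement.** Put $c=1/(K-1)\le1$ and $b_s(u)=B_s^1(-cu)$ for $0\le u\le1$. Differentiating twice gives, for $u<1$,
$$\frac{b_s''(u)}{b_0''(u)}=t^2\frac{q(u)}{q(tu)},\qquad q(u)=(1-u)(1+cu)=1-(1-c)u-cu^2.$$
This ratio decreases, because $q(tu)-q(u)$ is nonnegative and increasing while $q(tu)$ is positive and decreasing.

Both $b_s$ and $b_0$ vanish at zero together with their first derivatives. Two applications of the monotone form of l'Hôpital's rule show that $b_s/b_0$ decreases. Hence $\eta_-=b_s(1)/b_0(1)=G(u_0)/u_0$. Theorem 4 gives the lower bound, and direct sums of the witnesses for $\beta=K-1$ and $\beta=K$ attain it. ∎

### A.6 Proof of Lemma 6

Let $\varepsilon$ be the integral in (9). Put $A_k=\alpha\rho_k/K$, so that $\sum_kA_k=\alpha\sigma$ and $A_k\preceq\alpha\sigma$. Let $\nu_k$ be the image of $\mu_k$ under $x\mapsto y=\alpha x/K$. Then
$$E_k(\gamma):=\operatorname{Tr}(A_k-\gamma\sigma)_+=\int(y-\gamma)_+\,d\nu_k,$$
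$$\sum_k\int y\,d\nu_k=\alpha,\qquad\sum_k\int y(y-1)^2\,d\nu_k=\alpha\varepsilon.\tag{19}$$
Define $P_k=\{2A_k-\sigma>0\}$, $P_k^\perp=I-P_k$, and $a_k=\operatorname{Tr}P_k^\perp A_k$. We drop the index $k$ when treating a single client.

**Step 1: the projections nearly sum to $\alpha I$.** We have $E(\gamma)\ge\operatorname{Tr}P(A-\gamma\sigma)$, with equality at $\gamma=\frac12$. Comparing right derivatives there gives $\operatorname{Tr}P\sigma\ge\nu((\frac12,\infty))$. Thus
$$\operatorname{Tr}PA=E(\tfrac12)+\tfrac12\operatorname{Tr}P\sigma\ge\int_{y>1/2}y\,d\nu.$$
It follows that $a\le\int_{y\le1/2}y\,d\nu\le4\int y(y-1)^2d\nu$. By (19) and Cauchy–Schwarz,
$$\sum_k\sqrt{a_k\operatorname{Tr}A_k}\le2\alpha\sqrt\varepsilon.\tag{20}$$

Next, $\operatorname{Tr}(P(A-\sigma)P)_+\le E(1)$ and $\operatorname{Tr}P(A-\sigma)=2E(\frac12)-\operatorname{Tr}PA$. Using $\|X\|_1=2\operatorname{Tr}X_+-\operatorname{Tr}X$,
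$$\begin{aligned}\|P(A-\sigma)P\|_1&\le2E(1)-2E(\tfrac12)+E(0)\\&=\int\min\{y,|y-1|\}\,d\nu\le2\int y|y-1|\,d\nu.\end{aligned}$$
By (19) and Cauchy–Schwarz, these terms sum over $k$ to at most $2\alpha\sqrt\varepsilon$.

Since $P$ commutes with $2A-\sigma$, we have $P\sigma P^\perp=2PAP^\perp$. Therefore
$$A-P\sigma=P(A-\sigma)P+P^\perp A-PAP^\perp.$$
Each of the last two terms has trace norm at most $\|P^\perp A^{1/2}\|_F\|A^{1/2}\|_F=\sqrt{a\operatorname{Tr}A}$. Put $M=\sum_kP_k-\alpha I$, so that $M\sigma=\sum_k(P_k\sigma-A_k)$. With (20), we obtain
$$\operatorname{Tr}|M|\sigma\le\|M\sigma\|_1\le6\alpha\sqrt\varepsilon.\tag{21}$$

**Step 2: the projections nearly commute with $\sigma$.** Work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_i$. Define
$$\theta=\sum_{i,j}|\sigma_i-\sigma_j|\,|P_{ij}|^2,\qquad W_{ij}=\operatorname{sgn}(\sigma_i-\sigma_j)P_{ij}.$$
Then $W^*=-W$ and $[\sigma,P]=2[A,P]=2(P^\perp A-AP^\perp)$. Cauchy–Schwarz gives
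$$\theta=\operatorname{Tr}W^*[\sigma,P]\le4\sqrt a\,\|A^{1/2}W\|_F.$$
Using $A\preceq\alpha\sigma$, then $\sum_j|P_{ij}|^2=P_{ii}$, then $\operatorname{Tr}P(2A-\sigma)\ge0$,
$$\|A^{1/2}W\|_F^2\le\alpha\sum_{i,j}\sigma_i|W_{ij}|^2\le\alpha\operatorname{Tr}P\sigma\le2\alpha\operatorname{Tr}A.$$
Together with (20), this yields
$$\sum_k\theta_k\le8\sqrt2\,\alpha^{3/2}\sqrt\varepsilon\le12\,\alpha^{3/2}\sqrt\varepsilon.\tag{22}$$

**Step 3: level sets.** Let $Q_r=\{\sigma>r\}$, so that $\int_0^\infty Q_r\,dr=\sigma$. Put $T_{k,r}=Q_rP_kQ_r$ and $P_{k,r}=\{T_{k,r}>\frac12\}$. Since $\min\{x,1-x\}\le2x(1-x)$ on $[0,1]$,
$$\|P_{k,r}-T_{k,r}\|_1\le2\operatorname{Tr}(T_{k,r}-T_{k,r}^2)=2\sum_{i,j:\ \sigma_j\le r<\sigma_i}|(P_k)_{ij}|^2.$$
The integral of the right side over $r$ is $\theta_k$. Also $\sum_kT_{k,r}-\alpha Q_r=Q_rMQ_r$, whose trace norm is at most $\operatorname{Tr}Q_r|M|$. By (21) and (22),
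$$\int_0^\infty\Big\|\sum_kP_{k,r}-\alpha Q_r\Big\|_1dr\le18\,\alpha^{3/2}\sqrt\varepsilon.\tag{23}$$

**Step 4: exact frames.** We claim that any projections $\Pi_1,\dots,\Pi_K$ on $\mathbb C^n$, with $n\le m$, satisfy
$$\Big\|\sum_k\Pi_k-\alpha I_n\Big\|_1\ge n\,\delta_m(\alpha).\tag{24}$$
For $\tau>0$, let $h(x)=\sqrt{(x-\alpha)^2+\tau}$. Minimize $\operatorname{Tr}h(\sum_kU_k\Pi_kU_k^*)$ over the compact set of $K$-tuples of unitaries. Let $\Pi_k'$ be the conjugated projections at a minimizer, and let $S$ be their sum.

Rotating one $\Pi_k'$ shows that $\operatorname{Tr}H[\Pi_k',h'(S)]=0$ for every Hermitian $H$. So $\Pi_k'$ commutes with $h'(S)$. Since $h'$ is injective, it also commutes with $S$.

On each eigenspace of $S$, the $\Pi_k'$ therefore restrict to projections with scalar sum. Every eigenvalue of $S$ thus lies in $\Sigma_{K,m}\cup\{0\}$. Zero is farther from $\alpha$ than $1\in\Sigma_{K,m}$ is. Hence
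$$\operatorname{Tr}h\Big(\sum_k\Pi_k\Big)\ge\operatorname{Tr}h(S)\ge n\,\delta_m(\alpha).$$
Letting $\tau\to0$ proves (24).

**Step 5: conclusion.** The matrices $Q_r$ and $P_{k,r}\preceq Q_r$ inherit the block structure of the ensemble. Apply (24) on the range of $Q_r$ within each block. The integrand in (23) is then at least $\delta_m(\alpha)\operatorname{Tr}Q_r$. Since $\int_0^\infty\operatorname{Tr}Q_r\,dr=1$, we obtain $\delta_m(\alpha)\le18\alpha^{3/2}\sqrt\varepsilon$. ∎

### A.7 Proofs of Theorem 7 and Corollary 8

**Step 1: lower bounds.** Put $b=K/\alpha\in[1,K]$. By (17), the function $G(u)-st^2e^u/(2K^2)$ is convex for $u\le\log K$. So for $0<x\le K$,
$$\begin{aligned}G(\log x)-G(\log b)-G'(\log b)\log\frac xb&\ge\frac{st^2}{2K^2}\Big(x-b-b\log\frac xb\Big)\\&=\frac{st^2}{2K^2}\int_b^x\frac{z-b}z\,dz\ \ge\ \frac{st^2}{4K^3}(x-b)^2.\end{aligned}$$
Integrate against $\pi$ and use $(x-b)^2\ge(x/b-1)^2$. By (7) and Lemma 6,
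$$\Delta_\alpha\ge\frac{st^2}{4K^3}\cdot\frac{\delta_m(\alpha)^2}{324K^3}=\kappa\,\delta_m(\alpha)^2.$$
This proves the lower bounds in (10) and (11).

**Step 2: upper bounds.** By (17), the witness (18) for $\beta\in\Sigma_{K,m}$ has
$$\Delta_\alpha\le\tfrac t8\log^2(\alpha/\beta)\le\tfrac t8(\alpha-\beta)^2.$$
The nearest $\beta$ proves (10).

For (11), take the direct sum of the witnesses for $\beta_-$ and $\beta_+$, weighted so that $\chi(0)=u_\alpha$. Its total dimension is at most $2Km$. Its excess over the floor is the error of linear interpolation of $G$. By (17), this is at most $\frac t8\log(\alpha/\beta_-)\log(\beta_+/\alpha)$, which gives (11).

**Step 3: the corollary.** The set $\Sigma_{K,m}$ is finite. By (11) and Proposition 5, the floor is attained in $\mathcal E_m$ exactly when $\alpha\in\Sigma_{K,m}$. Since $\Sigma_{K,1}=\{1,\dots,K\}$, parts 1 and 2 follow. The upper bound in (11) is at most $K\delta_m(\alpha)$, so $e_m(\alpha)\to0$ exactly when $\delta_m(\alpha)\to0$. This is part 3. ∎

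### A.8 Proof of Corollary 9

**Step 1: every fraction in $[2,K-2]$ occurs.** Let $\beta=p/q\in[2,K-2]$. Write $i\beta=n_i+x_i$, with $n_i$ an integer and $0\le x_i<1$. For $0\le i<q$, define unit vectors in $\mathbb R^q$ by
$$z_{n_i+1},\ z_{n_i+2}=\sqrt{x_i/2}\;\mathbf e_i\pm\sqrt{1-x_i/2}\;\mathbf e_{i+1},\qquad z_j=\mathbf e_{i+1}\quad(n_i+2<j\le n_{i+1}).$$
The term $\mathbf e_0$ is absent because $x_0=0$. Since $n_{i+1}-n_i\ge2$ and $n_q=p$, this defines $z_1,\dots,z_p$.

The off-diagonal entries of $\sum_jz_jz_j^\top$ cancel in pairs. Its diagonal entry $i+1$ is
$$(2-x_i)+(n_{i+1}-n_i-2)+x_{i+1}=\beta,$$
where $x_q=0$.

Coordinate $i+1$ is used only by indices $n_i<j\le n_{i+1}+2$. These are at most $\lceil\beta\rceil+2\le K$ consecutive integers, so vectors with indices congruent modulo $K$ are orthogonal. The matrices $P_k=\sum_{j\equiv k}z_jz_j^\top$ are therefore real projections with sum $\beta I_q$. Hence $\Sigma_{K,n}\cap[2,K-2]$ consists of all fractions in that interval with denominator at most $n$.

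**Step 2: lower bound.** Every element of $\Sigma_{K,m}$ has denominator at most $m$, so $\delta_m(\alpha)\ge c/m^2$. By (11), the excess over the floor is at least $\kappa c^2m^{-4}$.

**Step 3: upper bound.** Let $n=\lfloor m/(2K)\rfloor\ge1$. By Step 1, the neighbors of $\alpha$ in $\Sigma_{K,n}$ are consecutive Farey fractions $p/q<\alpha<p'/q'$ of order $n$. Their difference is $1/(qq')$, and $q+q'>n$.

Bad approximability gives $c/\min\{q,q'\}^2\le1/(qq')$, that is, $\min\{q,q'\}\ge c\max\{q,q'\}$. Hence $qq'\ge cn^2/4$.

Build the direct sum of Appendix A.7 from the projections of Step 1. It is real and has dimension at most $2Kn\le m$, and we pad it with zeros to size $m$. Its excess is at most
$$\frac t8\cdot\frac1{4(qq')^2}\le\frac t{2c^2n^4}=O(m^{-4}).$$
The minimum in (12) exists by compactness. ∎
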